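# On the Limits of Linear Programming in Determination of Stochastic Dominance Optimal Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Small linear programs determine the first- and second-order stochastic dominance optimal sets of discrete return distributions exactly. A lower bound is proved for every higher order. It applies to procedures that work in rounds, where a round may evaluate rational functions, extract real roots of polynomials, and solve linear programs, in any number. Suppose that an $r$-round procedure tests one distribution against $n$ others, each with $O(n)$ equally likely returns, and is exact for rational returns of unrestricted precision. Then some operation has degree or number of entries at least $2^{(n-8)/(8r)-2}$. No complexity hypothesis is used, and for fixed $r$ the bound is best possible up to the constant in the exponent.

Two examples with integer returns concern the superconvex procedure of Bawa, Bodurtha, Rao, and Suri. In the first, a dominated distribution stays in the mixed set for every rational tolerance, provided that basic solutions are used on a rational grid or on the grid those authors propose. In the second, a rational grid can certify an optimal distribution only if some grid point has exponentially many digits.

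---

STOCHASTIC DOMINANCE RULES SHORTEN a list of investments in two steps:

(i) an alternative is removed if a single rival dominates it, which leaves the admissible set, and

(ii) an alternative is removed if a mixture of rivals dominates it, which leaves the optimal set.

The second step is due to Fishburn [9]. For discrete distributions, Bawa, Bodurtha, Rao, and Suri [3] carried it out at the first and second orders with one small linear program per alternative. At the third order they obtained an approximation, the superconvex procedure, which leaves a "mixed set" of unclassified alternatives.

Subsequent work has supplied further procedures. Post and Kopa [14] give linear formulations for general orders, and in [15] they refine the superconvex condition for portfolio choice. Fang and Post [8] characterize optimality exactly through the fourth order by linear and convex quadratic systems. Lakshmanan, Pichler, and Kopa [11] reduce a dominance constraint to finitely many test points, whose positions depend on the unknown decision. We know of no lower bound in this literature for an exact linear programming test.

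Such a bound does not follow from the curvature of the third-order conditions. The coefficients of a linear program may be nonlinear functions of the data, such as variances, discriminants, or crossing points of lower partial moments. They may also depend on the solutions of earlier programs.

In this work, we allow all of these devices. We show that at every order above the second, a test that uses a fixed number of rounds and is exact for data of unrestricted precision needs an operation of exponential size. With operations of polynomial size, it needs $\Omega(n/\log n)$ rounds. The difficulty lies in step (ii), since at every fixed order step (i) needs only one round of small operations.

The closest earlier result is Cucker's [6] lower bound for parallel arithmetic, which uses the Fermat curve of exponential degree. Pellissier and Seiller [13] revisit that bound for circuits with square roots. We use the same curve, but counting degrees is not enough here, because a sum of many roots can vanish on a curve of exponential degree. We instead bound the height of the slope of the curve. This accommodates linear programs and nested roots of arbitrary polynomials.

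Section I defines the procedures and constructs choice sets with prescribed dominating mixtures. Section II proves the lower bound and derives a bound on the number of nonlinear constraints in an exact formulation. Section III gives the examples for the mixed set, in which the number of rounds is unrestricted. Section IV concludes.

## I. Procedures and Choice Sets for Discrete Distributions

### A. Notation and Preliminaries

Let $F_i$, $i=1,\dots,n+1$, have $T$ equally likely returns $a_{i1},\dots,a_{iT}$, with repetition allowed. Fix an order $m$ and write $t_+=\max(t,0)$. The relevant lower partial moment is

$$L_i(t)=\frac1T\sum_{j=1}^T (t-a_{ij})_+^{m-1},$$

with $L_i=F_i$ when $m=1$. Let $\Lambda_n$ be the set of nonnegative vectors $\lambda$ with $\sum_{i=1}^n\lambda_i=1$. We call $\lambda\in\Lambda_n$ a *dominating mixture* if

$$G_\lambda(t)=L_{n+1}(t)-\sum_{i=1}^n\lambda_iL_i(t)\ge 0\qquad\text{for all real }t. \tag{1}$$

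The distribution $F_{n+1}$ is *dominated* if such a mixture exists, and *optimal* otherwise. It is *admissible* if no dominating mixture consists of a single rival.

For $m\le3$, (1) is the convex stochastic dominance condition of [3, Theorems 4–6]. The third-order condition on means is supplied by large $t$. In our examples, every dominating mixture satisfies (1) strictly somewhere, and all distributions share their first $m-1$ moments. Hence the usual variations in the definition, which concern strictness and endpoint conditions, do not affect the lower bounds. Implied constants may depend on $m$.

### B. Linear Programming Procedures

Fix $m$, $n$, and $T$. A *procedure* starts with the returns as its available numbers. In each *round* it applies any finite number of the following operations to numbers available at the start of that round:

(a) Evaluate a quotient of two polynomials with arbitrary real coefficients.

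(b) List in order the distinct real roots of a polynomial in one variable whose coefficients are available numbers.

(c) Solve a linear program, $\max c'v$ subject to $Av\le b$ and $v\ge0$, whose entries are available numbers.

Operation (c) reports infeasibility, unboundedness, or the first optimal basis in a fixed order. In the last case it returns the basic primal and dual solutions and the value. A procedure that is correct whichever optimal basis is returned is therefore covered. An undefined operation, such as division by zero, is reported as such.

All results become available, and the procedure learns their signs. Its next operations and its final answer may depend in any way on the signs, root counts, and reports obtained so far.

An operation has *size* at most $s$ if it is applied to at most $s$ numbers and, in case (a), both polynomials have degree at most $s$. The size of a round is the largest size of an operation used in it on any input. The number of operations in a round is not charged.

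For $m=1,2$, the algorithm of [3] takes three rounds of size $O(n^2T)$. It orders the returns, evaluates the lower partial moments at them, and solves one linear program.

For higher orders, an upper bound comes from quantifier elimination, which we use in the following form [2, Theorem 14.16]. Consider a formula over the reals with one or two quantifier blocks, of sizes $k_1,k_2\ge1$, and with polynomials of degree at most $d\ge2$. (Put $k_2=1$ if there is one block.) Its truth is determined by the signs of finitely many polynomials of degree $d^{O(k_1k_2)}$ in its free variables.

**PROPOSITION.** *For fixed $m$, one round of size $\max\{(n+1)T,\,2^{O(n)}\}$ decides whether $F_{n+1}$ is dominated.*

*Proof:* After distinguishing cases according to the signs of $t-a_{ij}$, dominance has the form "there exists $\lambda$ such that for all $t$," followed by a Boolean combination of polynomial inequalities of degree at most $m$. Eliminate these two blocks, of sizes $n$ and $1$, and evaluate the resulting polynomials. ∎

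Taking $n=1$ for each pair of distributions shows that one round of size $O(T)$ decides admissibility.

### C. Choice Sets with Prescribed Dominating Mixtures

Consider $K$ constraints on $\lambda\in\Lambda_n$ of the form

$$\ell_k(\lambda)+\theta_k\ge0,\qquad w_k(\lambda)^2\le A_k(\lambda)\,[\ell_k(\lambda)+\theta_k],\qquad k=1,\dots,K. \tag{2}$$

Here $\theta_k\in[0,1]$, and $A_k,w_k,\ell_k$ are linear forms with integer coefficients such that $0\le w_k\le A_k$ on $\Lambda_n$. Integer constants count as linear forms, since the weights sum to one. Three cases will be needed:

(i) $\ell+\theta\ge0$, obtained from $A_k=w_k=0$.

(ii) $\lambda_i^2\le\ell$, obtained from $A_k=1$, $w_k=\lambda_i$, $\theta_k=0$.

(iii) $w^2\le uv$, for integer forms $u,v,w$ that are nonnegative on $\Lambda_n$. This is obtained from $A_k=u+2w+v$, $w_k=u+w$, $\ell_k=u$, $\theta_k=0$.

**THEOREM 1.** *For each $m\ge3$ there is a constant $C_m$ with the following property. Let the coefficients of the forms in (2) be at most $b\ge1$ in absolute value, and let $T\ge C_mbK$. Then there are $n+1$ distributions, each with $T$ equally likely returns, whose dominating mixtures are exactly the solutions of (2).*

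*These distributions share their first $m-1$ moments, a support of $O(K)$ points in $[0,8m(K+1)]$, and a positive probability of the return $0$. Each return is an integer or an integer plus one of the $\theta_k$, in a pattern that does not depend on $\theta$.*

*Proof:* Write $\varphi(t)=t_+^{m-1}/(m-1)!$ and $\Delta_\theta f(t)=f(t)-f(t-\theta)$. The function $M(t)=(\Delta_1^m\varphi)(t+m/2)$ is the density of a sum of $m$ independent uniform variables on $[-\frac12,\frac12]$. For $m\ge3$ it satisfies the standard B-spline identities [7], with sums over all integers $j$:

$$\sum_jM(t-j)=1,\qquad \sum_j jM(t-j)=t,\qquad \sum_j j^2M(t-j)=t^2+\frac m{12}.$$

For numbers $A,w,\ell$ with $0\le w\le A$, put

$$g(t;A,w,\ell)=\sum_{|j|\le2m}\Big[A\Big(j^2-\frac m{12}\Big)-2wj+\ell\Big]M(t-j).$$

This function vanishes for $|t|\ge5m/2$. Moreover,

$$g=At^2-2wt+\ell\quad\text{for }|t|\le\tfrac{3m}2,\qquad g\ge\min(0,\ell)\quad\text{for }|t|>\tfrac{3m}2. \tag{3}$$

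The first statement holds because the terms omitted from the full sum vanish there. For the second, only terms with $|j|>m$ contribute, and for these $j^2-2|j|-m/12>0$.

Next let $S_\theta=\Delta_\theta\Delta_1^{m-2}\varphi$. Then $S_\theta(t)$ is the integral over $[t-\theta,t]$ of the distribution function of a sum of $m-2$ independent uniform variables on $[0,1]$. It is therefore nondecreasing, equals $0$ for $t\le0$, and equals $\theta$ for $t\ge m-1$. Hence

$$\Pi_\theta(t)=S_\theta(t+7m/2)-S_\theta(t-5m/2)$$

is nonnegative, equals $\theta$ for $|t|\le5m/2$, and vanishes for $|t|\ge7m/2$.

We claim that

$$g+\Pi_\theta\ge0\text{ everywhere}\iff \ell+\theta\ge0\ \text{ and }\ w^2\le A(\ell+\theta). \tag{4}$$

For necessity, evaluate at $t=0$ and, if $A>0$, at $t=w/A\in[0,1]$. For sufficiency, the two inequalities make $At^2-2wt+\ell+\theta$ nonnegative. For $3m/2<|t|\le5m/2$, the sum is at least $\min(0,\ell)+\theta\ge0$. Elsewhere it equals $\Pi_\theta$.

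We now give each constraint its own interval of returns. Let $c_k=8mk+m/2$, let $A_{ki},w_{ki},\ell_{ki}$ be the coefficients of $\lambda_i$ in the three forms, and set

$$E_i(t)=\sum_{k=1}^K\big[g(t-c_k;A_{ki},w_{ki},\ell_{ki})+\Pi_{\theta_k}(t-c_k)\big].$$

The $K$ summands have disjoint supports. Expanding the differences gives

$$12E_i(t)=\sum_a\nu_i(a)\varphi(t-a).$$

Here $a$ runs over a common list of $O(K)$ points in $(0,8m(K+1))$, each an integer or an integer plus some $\theta_k$. The $\nu_i(a)$ are integers of size $O(b)$ that do not depend on $\theta$. They satisfy $\sum_a\nu_i(a)=0$, because every term is a difference.

Choose an integer $J=O(b)$ exceeding every $|\nu_i(a)|$. Give $F_{n+1}$ exactly $J$ copies of each entry $a$ of the list, and give $F_i$ exactly $J-\nu_i(a)$ copies. All distributions then have the same number of returns, which is less than $C_mbK$ for a suitable $C_m$. Add zeros to bring this number to $T$. We obtain

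$$G_\lambda(t)=\frac{12\,(m-1)!}{T}\sum_{i=1}^n\lambda_iE_i(t). \tag{5}$$

Since $g$ is linear in $(A,w,\ell)$, (4) and (5) show that (1) is equivalent to (2). Finally, for large $t$ the difference $L_{n+1}-L_i$ is a polynomial that vanishes identically. Its coefficients show that the first $m-1$ moments agree. ∎

## II. A Lower Bound for Exact Determination of Optimal Sets

**THEOREM 2.** *Let $m\ge3$, $n\ge9$, and $T\ge C_mn$. Suppose that a procedure with $r$ rounds, of sizes $s_1,\dots,s_r\ge1$, decides for all rational returns whether $F_{n+1}$ is dominated. Then*

$$\sum_{j=1}^r\log_2(4s_j)\ \ge\ \frac{n-8}{8}. \tag{6}$$

*This remains true if the procedure need be correct only when $F_{n+1}$ is admissible and all distributions share their first $m-1$ moments and a support of $O(n)$ points.*

Thus some operation has size at least $2^{(n-8)/(8r)-2}$. For fixed $r$ and $T$ proportional to $n$ as in the theorem, the Proposition shows that the least possible size is $2^{\Theta(n)}$.

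### A. The Choice Sets

Let $q=\lfloor(n-1)/2\rfloor$ and $N=2^{q-1}$. Name $2q$ of the weights $\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q$. For parameters $x,y\in(0,\frac14)$, impose

$$\alpha_1\ge x,\quad \beta_1\ge y,\quad \alpha_i^2\le\alpha_{i+1},\quad \beta_i^2\le\beta_{i+1}\quad(i<q),\quad \alpha_q+\beta_q\le4^{-N}. \tag{7}$$

These are at most $n$ constraints of the form (2), with $b=1$. The first, for example, has $\ell=\alpha_1-1$ and $\theta=1-x$. Theorem 1 supplies a choice set whose returns are affine functions of $(x,y)$ with rational coefficients. No single rival satisfies the first two constraints, so $F_{n+1}$ is admissible.

Any solution of (7) has $\alpha_q\ge x^N$ and $\beta_q\ge y^N$. These bounds are attained by $\alpha_i=x^{2^{i-1}}$ and $\beta_i=y^{2^{i-1}}$. Those weights sum to less than one, and the remainder can be placed on an unnamed weight. Therefore

$$F_{n+1}\text{ is dominated}\iff P(x,y)=x^N+y^N-4^{-N}\le0. \tag{8}$$

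Let $\Gamma$ be the curve $P=0$ in the square $(0,\frac14)^2$. A *disc* will mean an open disc in this square with center on $\Gamma$. Since $\Gamma$ is the graph of a decreasing analytic function, a disc meets it in a single arc.

### B. Functions That Vanish on the Boundary

Let $z=(z_1,\dots,z_k)$ be real analytic functions on a disc whose restrictions to the arc are algebraic over $\mathbb C(x)$. These restrictions, together with $x$, are meromorphic functions on some compact Riemann surface. Their *height* is

$$H(z)=\frac1{\deg x}\sum_{\zeta}\max\{0,-\operatorname{ord}_\zeta z_1,\dots,-\operatorname{ord}_\zeta z_k\},$$

where $\zeta$ runs over the surface. This is the usual function field height [12]. It counts poles, and division by $\deg x$ makes it independent of the surface chosen. We need four properties:

(H1) $H(z)\le H(z,z')\le H(z)+H(z')$, and $H(fg)\le H(f)+H(g)$.

(H2) A tuple of polynomials of degree at most $d$ in $z$ has height at most $dH(z)$.

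(H3) $H(f^e)=|e|H(f)$ for integer $e$, if $f$ is not identically zero on the arc.

(H4) If $\rho$ is a root of a polynomial whose coefficients $c=(c_0,c_1,\dots)$ are not all identically zero on the arc, then $H(\rho)\le2H(c)$.

The first two follow by comparing pole orders at each point. The third also uses the fact that a meromorphic function has as many zeros as poles. For the fourth, let $c_d$ be the leading coefficient on the arc. At each point, the pole order of $\rho$ is at most the largest pole order of the $c_i/c_d$, since otherwise the term $\rho^d$ could not cancel. Summing gives $H(\rho)\le H(c)+H(1/c_d)\le2H(c)$.

On $\Gamma$ we have $y^N=4^{-N}-x^N$ and $(y/x)^N=(4x)^{-N}-1$. Hence

$$H(x,y)=1,\qquad H(y/x)=1. \tag{9}$$

Say that a function has *complexity at most $D$*, where $D\ge1$, if it belongs to a tuple $z$ as above such that:

(i) $H(z)\le D$, and

(ii) throughout the disc, both partial derivatives of every $z_i$ are polynomials in $z$ of degree at most $D$.

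Tuples with property (ii) are known as Noetherian chains [10]. Passing to a smaller disc preserves a bound on complexity. The first lemma shows that a function of low complexity cannot detect $\Gamma$.

**LEMMA 1.** *Let $f$ have complexity at most $D$. If $f$ vanishes on the arc but not on the whole disc, then $N-1\le2D^2$.*

*Proof:* Near the center of the disc, $(x,P)$ are analytic coordinates. Expanding in powers of $P$ gives $f=P^eg$, where $e\ge1$ and $g$ is analytic and not identically zero on the arc. On the arc,

$$\partial_x^ef=e!\,(Nx^{N-1})^eg,\qquad \partial_y^ef=e!\,(Ny^{N-1})^eg.$$

The quotient of these derivatives is $(y/x)^{e(N-1)}$. By (9) and (H3), its height is $e(N-1)$.

Now let $z$ be a tuple that witnesses the complexity of $f$. Differentiation raises the degree of a polynomial in $z$ by at most $D-1$. Both derivatives are therefore polynomials in $z$ of degree at most $eD$, and each has height at most $eD^2$. Their quotient has height at most $2eD^2$. Thus $e(N-1)\le2eD^2$, and the multiplicity $e$ cancels. ∎

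**LEMMA 2.** *On a given disc, the following hold.*

(i) *A polynomial of degree at most $d\ge1$ in $k\ge1$ functions of complexity at most $D$ has complexity at most $dkD$.*

(ii) *If $f$ and $g$ have complexity at most $D$ and $g$ is nowhere zero, then $f/g$ has complexity at most $12D$.*

(iii) *Let $R(t)=\sum_{i<s}c_it^i$, where each $c_i$ has complexity at most $D$. If $\rho$ is analytic, $R(\rho)=0$, and $R'(\rho)$ is nowhere zero, then $\rho$ has complexity at most $3s^2D$.*

*Proof:* Write $\partial$ for either partial derivative.

(i) Joining the $k$ tuples gives height at most $kD$. After the new polynomial is appended, the height is at most $dkD$ by (H2). Its derivatives have degree at most $d-1+D\le dD$.

(ii) Append $v=1/g$ to a tuple for $g$. The height is at most $2D$, and $\partial v=-v^2\partial g$ has degree at most $D+2$. Thus $v$ has complexity at most $3D$. Now apply (i) to $fv$ with $d=k=2$.

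(iii) Join tuples for the coefficients into a tuple $z$, and append $\rho$ and $v=1/R'(\rho)$. We have $H(z)\le sD$, so $H(z,\rho)\le3sD$ by (H4). Since $R'(\rho)$ has degree at most $s-1$ in $(z,\rho)$, we have $H(v)\le3s(s-1)D$. The total height is at most $3s^2D$. The derivatives

$$\partial\rho=-v\sum_{i<s}(\partial c_i)\rho^i,\qquad \partial v=-v^2\,\partial[R'(\rho)]$$

are polynomials in $(z,\rho,v)$ of degrees at most $D+s$ and $D+2s$. Both degrees are at most $3s^2D$. ∎

### C. Proof of Theorem 2

Run the procedure on the choice sets of Section II.A. Put $D_0=1$ and $D_j=12s_j^2D_{j-1}$, and suppose that

$$N-1>2D_r^2. \tag{10}$$

By Lemma 1, a function of complexity at most $D_r$ is then either identically zero on its disc or nonzero at some point of the arc. In either case it has constant sign, possibly zero, on a smaller disc. By shrinking repeatedly, we can fix the signs of any finite collection of such functions.

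We claim that for each $j$ there is a disc on which the first $j$ rounds give constant signs, root counts, and reports, and on which every number available after round $j$ is a function of complexity at most $D_j$.

For $j=0$, the tuple consisting of $x$, $y$, and the returns has constant derivatives and has height one, by (9) and (H2). So the claim holds.

Assume the claim for $j-1$, and write $s=s_j$ and $D=D_{j-1}$. Round $j$ performs the same finite list of operations throughout the disc. We treat them in turn, shrinking the disc as needed.

*Quotients.* The numerator and denominator have complexity at most $s^2D$. Fix their signs. The operation is then either undefined throughout the disc or has a result of complexity at most $12s^2D$.

*Roots.* The coefficients of the polynomial $R$ have constant signs, so its degree is constant. There is nothing to prove if $R$ is constant in $t$. Otherwise, the minors of the Sylvester matrix of $R$ and $R'$ have degree at most $2s$ in the coefficients, and so have complexity at most $2s^2D$. Fix their signs. This fixes the rank of the matrix, and hence the number of distinct complex roots.

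When the degree and the number of distinct complex roots are constant over a connected set, the distinct real roots are constant in number, continuous, and of constant multiplicity [2, Section 5.1]. A root of multiplicity $\mu$ is a simple root of $R^{(\mu-1)}$, so it is analytic by the implicit function theorem. The coefficients of $R^{(\mu-1)}$ are constant multiples of those of $R$. By Lemma 2, the root has complexity at most $3s^2D$.

*Linear programs.* Add slack variables. By Cramer's rule, the basic solution, reduced costs, and value at each nonsingular basis are quotients of determinants. These determinants are multilinear in the at most $s$ entries, so they have complexity at most $s^2D$. Fix their signs for all bases. This fixes which bases are nonsingular, feasible, and optimal, and therefore fixes the report. The numbers returned have complexity at most $12s^2D$.

Finally, fix the signs of all results. This proves the claim.

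For $j=r$, the procedure gives the same answer throughout a disc centered on $\Gamma$. That disc contains rational points on both sides of $\Gamma$, which contradicts (8). So (10) fails, and

$$2^{n/2-2}\le N\le1+2D_r^2\le4\prod_{j=1}^r(4s_j)^4.$$

Taking logarithms gives (6). ∎

### D. Nonlinear Formulations

Theorem 2 also bounds how much nonlinearity an exact formulation must contain.

**COROLLARY.** *Let $m,n,T$ be as in Theorem 2. Suppose that a procedure with $r$ rounds of size at most $s\ge2$ ends by writing a system of weak polynomial inequalities. Let the system have at most $s$ terms in all, each of degree at most $s$ and with an available number as its coefficient, and let it become linear once $j\ge1$ designated unknowns are fixed. If, for all rational returns, the system is solvable exactly when $F_{n+1}$ is dominated, then $n=O((r+j)\log s)$.*

*Proof:* With the designated unknowns fixed, solvability of the remaining linear system is determined by the signs of the minors of its augmented matrix. These have degree at most $s(s+1)$ in the designated unknowns and the coefficients. Eliminating the $j$ designated unknowns leaves finitely many polynomials of degree $s^{O(j)}$ in the coefficients. One further round of size $s^{O(j)}$ therefore decides dominance, and (6) applies. ∎

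A three-dimensional cone constraint, $w^2\le uv$ with $u,v\ge0$, needs only three designated unknowns. Hence an exact formulation by linear constraints and such cones, if it has polynomial size and is prepared in a fixed number of rounds of polynomial size, needs $\Omega(n/\log n)$ cones.

At the third order this is tight to within the logarithm for choice sets with $O(n)$ distinct returns, which include those used in the proof. Between consecutive returns, $G_\lambda$ has the form $a(1-\tau)^2+2b\tau(1-\tau)+c\tau^2$ with $0\le\tau\le1$, where $a,b,c$ are affine in $\lambda$. It is nonnegative there exactly when $a,c\ge0$ and $\tilde b^2\le ac$ for some $\tilde b\le b$. One cone per interval and the condition on means therefore suffice.

## III. The Mixed Set

The superconvex procedure [3, Section I.C.2] maximizes $\sum_i\lambda_i$ over $\lambda\ge0$. Its constraints are (1) on a finite grid, a condition on means, and a condition on the probability of the lowest return. Let $Z^*$ be the maximum.

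For the choice sets of Theorem 1, the condition on means is automatic and the last condition gives $Z^*\le1$. The distribution is declared superoptimal if $Z^*<1$. If $Z^*=1$, it is declared superdominated when the solution found is a dominating mixture, and is assigned to the mixed set otherwise. We consider the two declarations in turn.

### A. Certifying Dominance

If a procedure must exhibit a dominating mixture, additional rounds cannot replace large operations. The argument by field degrees follows Bajaj [1], and the representation of geometric means follows Ben-Tal and Nemirovski [4].

**THEOREM 3.** *Let $m\ge3$, let $p$ be an odd prime, and let $q=\lceil\log_2p\rceil$. There is a choice set with $n\le4q$ rivals, and with $O(q)$ equally likely integer returns of size $O(q)$ per distribution, such that $F_{n+1}$ is dominated and every dominating mixture has two weights in the ratio $4^{1/p}$. A procedure with rational constants and operations of size at most $p$ cannot produce a dominating mixture for it in any finite number of rounds.*

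*Proof:* Begin with four weights $\gamma,\delta,\xi,\eta$ and the constraints

$$\gamma=4\delta,\qquad (2\delta)^2\le\xi\eta. \tag{11}$$

Take a complete binary tree with $2^q$ leaves. Label its leaves, in order, with $p-1$ copies of $\gamma$, one $\delta$, and $2^q-p$ copies of $\xi$. Call a node *uniform* if all its leaves have the same label, and give it that label. Label the root $\xi$, and give every other nonuniform node a new weight. At each nonuniform node, require the square of its label to be at most the product of its children's labels.

Build a second tree in the same way, exchanging $\gamma$ with $\delta$ and replacing $\xi$ by $\eta$. Each level of a tree has at most two nonuniform nodes. There are thus at most $4q$ weights and $O(q)$ constraints, all of the form (2) with bounded coefficients and $\theta_k=0$. Apply Theorem 1.

In any solution, the label of a node is at most the geometric mean of its leaves. If $\gamma=0$, then $\delta=0$ and every weight vanishes, because each nonuniform node has a leaf labelled $\gamma$ or $\delta$. This is impossible in $\Lambda_n$. Hence $\gamma,\delta>0$, and (11) gives $\xi,\eta>0$. The two roots now give

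$$\xi^p\le\gamma^{p-1}\delta,\qquad \eta^p\le\delta^{p-1}\gamma. \tag{12}$$

Multiplying yields $\xi\eta\le\gamma\delta=4\delta^2$. By (11), both inequalities in (12) are equalities, so $\gamma/\xi=4^{1/p}$.

Conversely, take $\gamma=4$ and $\delta=1$, define $\xi$ and $\eta$ by equality in (12), and give each new weight the geometric mean of its leaves. All constraints hold and are homogeneous. Dividing by the sum of the weights gives a dominating mixture.

Operations (a) with rational constants, and operations (c), stay within the field generated by the available numbers. An operation (b) with at most $p$ coefficients adjoins roots of degree less than $p$. The numbers produced therefore lie in a field whose degree over $\mathbb Q$ is not divisible by $p$. Such a field cannot contain $4^{1/p}$, which has degree $p$. ∎

For $m=p=3$ the choice set has seven distributions. Its constraints are (11) and, with two further weights $\omega_1,\omega_2$,

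$$\xi^2\le\gamma\omega_1,\qquad \omega_1^2\le\delta\xi,\qquad \eta^2\le\delta\omega_2,\qquad \omega_2^2\le\gamma\eta.$$

Suppose that the tolerance $\varepsilon>0$ is rational. Let the grid be rational, or let it be generated from the second smallest return by $L_{n+1}(t_j)=(1+\varepsilon)L_{n+1}(t_{j-1})$, as proposed in [3]. Every grid point then lies in a tower of quadratic extensions of $\mathbb Q$, and so does every basic solution of the linear program. Thus $Z^*=1$, but no basic solution is a dominating mixture.

The distribution remains in the mixed set for every such $\varepsilon$. The assertion in [3] that the mixed set disappears as $\varepsilon\to0$ therefore needs a further hypothesis that excludes boundary cases of this kind.

### B. Certifying Optimality

The last example uses the chain of squares familiar from Khachiyan's example in semidefinite programming (see [16]).

**THEOREM 4.** *Let $m=3$ and $n\ge2$. There is a choice set with $n$ rivals, and with $O(n)$ equally likely integer returns of size $O(n)$ per distribution, in which $F_{n+1}$ is optimal and the following hold.*

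(i) *Every rational grid on which $F_{n+1}$ is declared superoptimal contains a point whose denominator exceeds $2^{2^{n-1}-2}$.*

(ii) *If an investor with continuous $u'''>0$ chooses $F_{n+1}$, then $u'''$ varies by a factor of at least $2^{3\cdot2^{n-1}-2}$ over an interval of length two.*

*Proof:* Apply Theorem 1 to the constraints

$$4\lambda_1\ge1,\qquad \lambda_i^2\le\lambda_{i+1}\quad(i\le n-2),\qquad \lambda_{n-1}^2\le0.$$

They have no solution, so $F_{n+1}$ is optimal.

Take $\lambda_i=2^{-2^i}$ for $i<n$, and put the remaining weight on $\lambda_n$. This mixture satisfies every constraint but the last. Write $w=2^{-2^{n-1}}$, and let $c$ be the center of the interval assigned to the last constraint. The number $c$ is a half-integer. By (3)–(5), $G_\lambda(c+t)$ is a positive multiple of $t^2-2wt$ for $|t|\le1$, and $G_\lambda$ is negative only on $(c,c+2w)$.

A grid that misses this interval gives $Z^*=1$. A rational point in the interval with denominator $d$ is at least $1/(2d)$ from $c$, so $d>1/(4w)$. This proves (i).

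Since the means and variances agree, Taylor's formula gives

$$\sum_{i=1}^n\lambda_i\int u\,dF_i-\int u\,dF_{n+1}=\frac12\int u'''(t)\,G_\lambda(t)\,dt.$$

The left side is nonpositive for an investor who chooses $F_{n+1}$. The integral of $t^2-2wt$ is at least $1/3$ over $[-1,0]$ and equals $-4w^3/3$ over $[0,2w]$. Hence $\min u'''\le4w^3\max u'''$, with both extremes taken over $[c-1,c+1]$. This proves (ii). ∎

With 35 distributions, the size of the second-order admissible set in [3], the grid point in (i) needs more than eight billion binary digits.

## IV. Conclusions

Among procedures with a fixed number of rounds, the exact linear programming results of Bawa, Bodurtha, Rao, and Suri cannot be extended to any higher order with operations of polynomial size. Such operations suffice for optimal sets at the first and second orders, and for admissible sets at every fixed order. For optimal sets at each higher order, the required size is exponential in the number of rivals, even when nested roots of polynomials are allowed.

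The lower bound concerns exact answers in the worst case, for data of unrestricted precision. It does not exclude procedures with polynomially many rounds, or procedures whose size grows with the number of digits. It also leaves room for good approximations, since second-order cones have small polyhedral approximations [5], and it is consistent with the empty mixed set found for the equity returns in [3]. The examples of Section III show, however, that even with small integer returns an exact dominating mixture can require exponential algebraic degree, and a certifying rational grid can require exponentially many digits.
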